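\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[parfill]{parskip}

\newcommand{\etal}{\emph{et~al.}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\edet}{\epsilon_{\rm det}}
\newcommand{\edec}{\epsilon_{\rm dec}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of a Finite Block Length Achievability Bound for
Low Probability of Detection Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In low probability of detection communication, a receiver must recover a
message while an adversary remains unsure that anything was sent. Letzepis
gave a finite block length lower bound on the number of bits that sparse
random codes can carry in this way. It applies to memoryless channels when
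the code book is secret, the chi-squared distance at the adversary is finite
and non-zero, and the prescribed sparseness factor is at most one. This paper
gives a short, self-contained proof of that bound with the same code ensemble
and constants. The receiver scores each code word on its active positions
only. Two single-letter identities and Markov's inequality then take the
place of both Gallager's coding theorem and the Minkowski estimate of its
exponent.
\end{abstract}

\section{Introduction}

A sender may need to hide the existence of a transmission as well as its
content. The cost of such \emph{low probability of detection} (LPD)
communication is described by the \emph{square-root law}: on many channels,
$n$ channel uses carry only on the order of $\sqrt{n}$ bits.
Bash~\etal~\cite{Bash} proved this for additive white Gaussian noise (AWGN)
channels. Wang~\etal~\cite{Wang} and Bloch~\cite{Bloch} found the asymptotic
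constants for broad classes of discrete memoryless channels.

In~\cite[Theorem~2]{Letzepis}, Letzepis gave an explicit achievability bound
at finite $n$. Its code letters are drawn from a mixture of an \emph{innocent
symbol}, which represents silence, and an arbitrary \emph{kernel}
distribution. The proof has three parts. Detection is controlled through a
lemma of Reiss~\cite[Lemma~3.3.10]{Reiss}. Gallager's coding
theorem~\cite{Gallager} is quoted to bound the decoding error by the exponent
of the mixture. That exponent depends non-linearly on the mixture, so a
further lemma uses Minkowski's inequality to compare it with the exponent of
the kernel. Other works treat LPD error exponents~\cite{TBT,Lentner},
second-order terms~\cite{TB,ZZL} and mismatched decoders~\cite{ZT}, with main
results that are asymptotic in $n$.

This paper proves Letzepis's theorem without forming the exponent of the
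mixture. The decoding error is controlled by two averages of a per-letter
score: its mean on a wrong code word, and a negative moment on the correct
one. Letters drawn from the kernel are scored so that both averages equal the
same constant $c$. The remaining letters are given the score $1$. If a letter
comes from the kernel with probability $\tau$, both averages are then exactly
$1-\tau+\tau c$, by linearity. This is the quantity that~\cite{Letzepis}
reaches through Minkowski's inequality. No coding theorem is quoted, and the
receiver's output law under silence plays no role.

Several ingredients are borrowed. Markov's inequality followed by
$\min\{1,t\}\le t^\rho$ is Gallager's device~\cite{Gallager}, in the form
used with the random coding union bound~\cite{PPV} and with general decoding
metrics~\cite{Kaplan},~\cite[Secs.~II--III]{Scarlett}. The score is a
rescaled exponential of the generalised information density
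of~\cite{Scarlett}, normalised over the kernel rather than over the whole
input distribution. Bloch's threshold decoder~\cite{Bloch} also ignores
innocent positions, because it uses the likelihood ratio against silence. The
contribution here is the normalisation and scaling that make the two averages
coincide, so that the bound follows in a single step.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:det} handles
detection by a variance calculation. Section~\ref{sec:ach} analyses the
decoder and proves the theorem. Section~\ref{sec:ex} writes out the decoder
for the binary symmetric channel (BSC) and the AWGN channel.

\section{Preliminaries}\label{sec:prelim}

The model is that of~\cite{Letzepis}. A transmitter (Tx) sends one of $M$
equally likely messages in $n$ channel uses. The receiver (Rx) and the
adversary's detector (Dx) observe the input through memoryless channels with
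densities $p_{Y|X}$ and $p_{W|X}$ respectively. Integrals are sums on
discrete alphabets, and $\log$ is the natural logarithm. A silent Tx inputs
the innocent symbol $x_0$ throughout. Let $\tilde X$ have an arbitrary kernel
distribution $p_{\tilde X}$ on the input alphabet, and let $\tilde Y$ and
$\tilde W$ be the outputs it produces at the Rx and Dx.

\begin{definition}[Sparse random code]\label{def:code}
Let $0\le\tau\le1$ be the sparseness factor. Independently for each message
$j$ and position $i$, the letter $X_i(j)$ is declared \emph{active} with
probability $\tau$. An active letter is drawn from $p_{\tilde X}$, and any
other letter equals $x_0$. The set of active positions of code word $j$ is
denoted by $A_j$.
\end{definition}

The letters are thus independent with law
$(1-\tau)\delta_{x_0}+\tau p_{\tilde X}$, which is the sparse signalling
scheme of~\cite[Definition~1]{Letzepis}. As in that paper, the Tx and Rx
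share the code book, whereas the Dx knows only its distribution.
Probabilities therefore include the draw of the code book. The Rx may be
assumed to know the sets $A_j$, since maximum likelihood decoding does not
use them and has an average error probability no larger than any rule that
does.

Write $p_0=p_{W|X=x_0}$. It is assumed throughout that $p_{\tilde W}$ is
dominated by $p_0$ and that
\begin{equation}
\chi^2\triangleq\int\frac{(p_{\tilde W}(w)-p_0(w))^2}{p_0(w)}\,dw
\end{equation}
satisfies $0<\chi^2<\infty$.\footnote{The bound to be proved is undefined for
$\chi^2=0$, and is met by $M=1$ for $\chi^2=\infty$.} The targets $\edet$ and
$\edec$ for detection and decoding lie in $(0,1)$.

\section{Detection Error Probability}\label{sec:det}

The Dx's observation has density $Q_0=p_0^{\otimes n}$ when the Tx is silent,
and $Q_1=((1-\tau)p_0+\tau p_{\tilde W})^{\otimes n}$ when any message is
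sent. The false alarm and miss probabilities of every test sum to at least
$1-d_{\rm TV}$, where $d_{\rm TV}=\frac12\int|Q_1-Q_0|$. The LPD constraint
of~\cite{Letzepis} is
\begin{equation}
d_{\rm TV}\le\edet. \label{eq:lpd}
\end{equation}
Let $u>0$ solve $ue^u=4\edet^2$, and put
\begin{equation}
\xi=e^{-u/2},\qquad
\tau_n=\frac{2\xi\edet}{\sqrt{n\chi^2}}=\sqrt{\frac{u}{n\chi^2}}.
\label{eq:tau}
\end{equation}
These are the constant $\xi$ and the largest sparseness factor
of~\cite[eq.~(12)]{Letzepis}, where $u$ is written using the Lambert
function. The next lemma is the standard chi-squared calculation for product
measures (see, e.g.,~\cite[Sec.~2.4]{Tsybakov}).

\begin{lemma}\label{lem:det}
A sparse random code with $\tau\le\tau_n$ satisfies~\eqref{eq:lpd}.
\end{lemma}
\begin{proof}
Under $Q_0$ the variables $\Delta_i=p_{\tilde W}(W_i)/p_0(W_i)-1$ are
independent, with mean $0$ and variance $\chi^2$. The likelihood ratio
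$Q_1/Q_0$ is $\Lambda=\prod_i(1+\tau\Delta_i)$. By the Cauchy--Schwarz
inequality,
\[
4d_{\rm TV}^2=(\EE|\Lambda-1|)^2\le\EE[\Lambda^2]-1
=(1+\tau^2\chi^2)^n-1\le e^u-1\le ue^u=4\edet^2. \qedhere
\]
\end{proof}

\section{LPD Achievability Bound}\label{sec:ach}

Abbreviate $p_{Y|X}(y|x)$ to $p(y|x)$. For $0<\rho\le1$ define
\begin{equation}
s=\frac1{1+\rho},\qquad g(y)=\EE\big[p(y|\tilde X)^s\big],\qquad
c=\Big(\int g(y)^{1+\rho}\,dy\Big)^{s}. \label{eq:c}
\end{equation}
In the notation of~\cite{Letzepis},
$c=e^{-\frac1{1+\rho}\mathcal E_0(\rho,p_{\tilde X},p_{Y|X})}$, since
Gallager's function of the kernel is by definition
$\mathcal E_0=-\log\int g^{1+\rho}$. The routine facts that $0<c\le1$ and
that $c\to1$ as $\rho\to0$ are checked in the Appendix.

The Rx outputs a message $j$ with the largest score
\begin{equation}
S_j(\mat y)=\prod_{i\in A_j}q(X_i(j),y_i),\qquad\text{where}\quad
q(x,y)=c\,\frac{p(y|x)^s}{g(y)}. \label{eq:score}
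\end{equation}
An empty product is $1$. If $g(y)$ is $0$ or $\infty$, set $q(x,y)=c$. Such
outputs have probability zero under the law of $\tilde Y$.

\begin{lemma}\label{lem:dec}
For $0\le\tau\le1$ and $0<\rho\le1$, the sparse random code with
decoder~\eqref{eq:score} has, for each message, error probability
\begin{equation}
P_e\le(M-1)^\rho\,(1-\tau+\tau c)^{n(1+\rho)}. \label{eq:pe}
\end{equation}
\end{lemma}
\begin{proof}
The definitions of $g$ and $c$, together with $1-s\rho=s$, give
\begin{align}
\EE\big[q(\tilde X,y)\big]&=c\qquad\text{for every }y, \label{eq:id1}\\
\EE\big[q(\tilde X,\tilde Y)^{-\rho}\big]
&=c^{-\rho}\int g(y)^\rho\,\EE\big[p(y|\tilde X)^{1-s\rho}\big]\,dy
=c^{-\rho}c^{1+\rho}=c. \label{eq:id2}
\end{align}
Suppose $m$ is sent and $\mat Y$ is received, and put $a=1-\tau+\tau c$.
Independently of the others, each position of a code word is active with
probability $\tau$ and otherwise contributes the factor $1$. Hence
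\begin{equation}
\EE\big[S_j(\mat y)\big]=a^n\quad\text{for every fixed }\mat y,\qquad
\EE\big[S_m(\mat Y)^{-\rho}\big]=a^n. \label{eq:two}
\end{equation}
In particular $S_m(\mat Y)>0$ almost surely. Condition on code word $m$, on
$A_m$ and on $\mat Y$, which leaves the law of the other code words and their
active sets unchanged. An error requires
$\sum_{j\ne m}S_j(\mat Y)\ge S_m(\mat Y)$. By Markov's inequality, its
conditional probability is at most
\[
\min\Big\{1,\frac{(M-1)a^n}{S_m(\mat Y)}\Big\}
\le(M-1)^\rho a^{n\rho}\,S_m(\mat Y)^{-\rho}.
\]
Taking expectations and using the second identity in~\eqref{eq:two}
gives~\eqref{eq:pe}.
\end{proof}

Solving~\eqref{eq:pe} for $M$ gives the main theorem of~\cite{Letzepis}. Its
hypothesis on the sparseness factor is spelled out here: the derivation
in~\cite{Letzepis} takes $\tau=\tau_n$, and the signalling scheme is defined
only when this value is at most $1$.

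\begin{theorem}[Letzepis {\cite[Theorem~2]{Letzepis}}]\label{thm:main}
In the model of Section~\ref{sec:prelim}, let $\tau=\tau_n\le1$. Then there
is an $M$ for which the sparse random code satisfies~\eqref{eq:lpd}, can be
decoded with average error probability at most $\edec$, and obeys
\begin{equation}
\log_2M\ge\edet\sqrt n\,L(\rho)+\frac1\rho\log_2\edec \label{eq:main}
\end{equation}
simultaneously for all $0\le\rho\le1$, where
\begin{equation}
L(\rho)=\frac{2\xi}{\log2}\cdot\frac{1+\rho}{\rho}\cdot
\frac{1-e^{-\frac1{1+\rho}\mathcal E_0(\rho,p_{\tilde X},p_{Y|X})}}
{\sqrt{\chi^2}}. \label{eq:L}
\end{equation}
At $\rho=0$ the right side of~\eqref{eq:main} is read as its limit,
$-\infty$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:det} gives~\eqref{eq:lpd} for every $M$. By~\eqref{eq:tau},
the right side of~\eqref{eq:main} is
\[
b(\rho)=\frac{n\tau(1+\rho)(1-c)+\log\edec}{\rho\log2}.
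\]
This tends to $-\infty$ as $\rho\to0$, because $c\to1$, and it is at most
$2n/(\rho\log2)$. So $b^*=\sup_{0<\rho\le1}b(\rho)$ is finite, and
$M=\lceil2^{b^*}\rceil$ satisfies~\eqref{eq:main} for all $\rho$. Since
$M-1<2^{b^*}$, some $\rho$ has $M-1\le2^{b(\rho)}$. For that $\rho$,
Lemma~\ref{lem:dec} and $1-\tau+\tau c\le e^{-\tau(1-c)}$ give
\[
P_e\le2^{\rho b(\rho)}e^{-n\tau(1+\rho)(1-c)}=\edec. \qedhere
\]
\end{proof}

In particular, some realisation of the code book has average error
probability at most $\edec$. The detection guarantee, here as
in~\cite{Letzepis}, is for the secret random code book and not for a
realisation disclosed to the Dx.

The factor $c$ in~\eqref{eq:score} has a simple explanation. Replacing it by
$\lambda>0$ turns the averages~\eqref{eq:id1} and~\eqref{eq:id2} into
$\lambda$ and $\lambda^{-\rho}c^{1+\rho}$, which agree exactly when
$\lambda=c$. Equivalently, $q(x,y)=(p(y|x)/r(y))^s$, where $r=(g/c)^{1+\rho}$
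is the tilted output density associated with Sibson's information
radius~\cite{Sibson}. The Rx thus decodes as though inactive positions
produced outputs with density $r$. What they actually produce is irrelevant,
as the following corollary records.

\begin{corollary}\label{cor:idle}
Suppose that, when $m$ is sent, the Rx's outputs outside $A_m$ are
overwritten by any rule that has no access to the other code words or their
active sets. If the Rx knows the sets $A_j$ and uses~\eqref{eq:score}, then
Lemma~\ref{lem:dec} and Theorem~\ref{thm:main} still hold.
\end{corollary}
\begin{proof}
The score $S_m(\mat Y)$ is unchanged. The other code words remain independent
of the variables conditioned on, and the first identity in~\eqref{eq:two}
holds for every $\mat y$.
\end{proof}

\section{LPD Communication Examples}\label{sec:ex}

The decoder is explicit for the two channels considered in~\cite{Letzepis}.
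In each case below, Theorem~\ref{thm:main} applies for all $n\ge u/\chi^2$,
with $L(\rho)=2\xi(1+\rho)(1-c)/(\rho\sqrt{\chi^2}\log2)$.\footnote{The
closed forms in~\cite[Theorems~3 and~4]{Letzepis} involve a further limit of
kernels with $\chi^2\to0$. At fixed $n$ that limit leaves the range
$\tau_n\le1$, and those forms are not claimed here.}

\subsection{Binary Symmetric Channel}

Let the crossover probabilities $\epsilon_{\rm Rx}$ and $\epsilon_{\rm Dx}$
lie in $(0,\frac12)$, let $x_0=0$, and take the uniform kernel. Then $g$ is
constant, $q(x,y)=(2p(y|x))^s$, and
\begin{equation}
c=2^{s-1}\big[(1-\epsilon_{\rm Rx})^s+\epsilon_{\rm Rx}^s\big],\qquad
\chi^2=\frac{(1-2\epsilon_{\rm Dx})^2}
{4\epsilon_{\rm Dx}(1-\epsilon_{\rm Dx})}.
\end{equation}
On its active positions, a code word earns $\log(2-2\epsilon_{\rm Rx})$ for
each agreement with $\mat y$ and $\log(2\epsilon_{\rm Rx})$ for each
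disagreement. The Rx picks the largest total, a rule that does not depend on
$\rho$.

\subsection{AWGN Channel}

Let the noise variances be $\sigma_{\rm Rx}^2$ and $\sigma_{\rm Dx}^2$, let
$x_0=0$, and take a zero mean Gaussian kernel of variance
$0<P<\sigma_{\rm Dx}^2$. Then $r$ is the zero mean Gaussian density of
variance $v=\sigma_{\rm Rx}^2+sP$, and
\begin{equation}
c=\Big(\frac{\sigma_{\rm Rx}^2}{v}\Big)^{s\rho/2},\qquad
\chi^2=\Big(1-\frac{P^2}{\sigma_{\rm Dx}^4}\Big)^{-1/2}-1.
\end{equation}
The Rx picks the message $j$ that maximises
\begin{equation}
\sum_{i\in A_j}\Big[\log\frac{v}{\sigma_{\rm Rx}^2}+\frac{y_i^2}{v}
-\frac{(y_i-X_i(j))^2}{\sigma_{\rm Rx}^2}\Big].
\end{equation}

\section{Conclusion}

This paper reproved Letzepis's finite block length bound for secret sparse
random codes, in the original model and with the original constants.
Detection was handled by one variance calculation. Reliability was handled by
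one application of Markov's inequality to a score whose two relevant averages
are equal. The argument needs neither a quoted coding theorem nor a
comparison between the exponents of the mixture and the kernel.

\appendices
\section{Elementary Properties of $c$}

Let $p_{\tilde Y}(y)=\EE[p(y|\tilde X)]$. Jensen's inequality gives
$g^{1+\rho}\le p_{\tilde Y}$, so $c\le1$ and $g$ is finite almost everywhere.
The functions $g$ and $p_{\tilde Y}$ vanish at the same points, so $c>0$ and
$0<g(\tilde Y)<\infty$ almost surely. As $\rho\to0$ one has $s\to1$, and
Fatou's lemma gives $\liminf g(y)\ge p_{\tilde Y}(y)$ for every $y$. A second
application gives $\liminf\int g^{1+\rho}\ge\int p_{\tilde Y}=1$. Hence
$c\to1$.

\end{document}
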